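# Faster Predictive Trace Monitoring via Clique Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive trace monitoring asks whether an execution with $n$ events can be reordered, by commuting independent actions, into a word of a given regular language. The classical algorithm of Bertoni, Mauri and Sabadini takes $O(n^\alpha)$ time, where $\alpha$ is the size of a largest clique of independent letters. Ang and Mathur constructed, for each $\alpha$, one alphabet on which this bound is conditionally optimal. We ask what happens on all the other alphabets.

Fix the alphabet and the language, and let the *overlap* $\beta<\alpha$ be the size of the largest intersection of two distinct maximal cliques. We give an offline algorithm that takes $\tilde O(n^{\beta+1})$ time. Two induced subgraphs then divide the alphabets with $\beta\ge1$ into three types. On type I we improve the time to $\tilde O(n^\beta)$, and on type II to $O(n^{\beta+1-\delta})$ for some $\delta>0$. In particular, near-linear time suffices whenever the independence graph has no induced four-cycle or diamond. For $\alpha\ge2$, the exponent $\alpha$ can be beaten unless the graph contains an induced $\alpha$-dimensional octahedron.

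Under a hardness hypothesis for general Boolean formulas, both conditions are also necessary, and our exponents for types I and III are optimal. The exact exponent for type II remains open.

## 1 Introduction

A concurrency bug may appear under only a few schedules, so a monitor that inspects just the observed schedule will often miss it. A predictive monitor also inspects the executions obtained by swapping adjacent independent events. For a regular specification, this can be done in $O(n^\alpha)$ time, where the *width* $\alpha$ is the largest number of pairwise independent letters [BMS89].

Ang and Mathur [AM24a] gave evidence that this exponent cannot be lowered, by a reduction from $\alpha$-Orthogonal Vectors. They then obtained linear time by restricting the *specification* to pattern languages. Their reduction, however, chooses its own alphabet, with $\alpha$ independent threads of three letters each. A user of a monitor is handed an alphabet by the program and its instrumentation. Is $n^\alpha$ the right bound for that alphabet?

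Consider, for example, a program with $T$ readers, one writer and a heartbeat. The reads $r_1,\dots,r_T$ commute with one another but not with the write $w$. The heartbeat $h$ commutes with all other letters. The width is $T+1$, and the classical algorithm visits $\Theta(n^{T+1})$ prefixes on the execution $r_1^m\cdots r_T^m h^m$. We show that, on this alphabet, *every* regular specification can be predictively monitored in near-linear time, for every fixed $T$.

The parameter that explains this example is the *overlap* $\beta$, the size of the largest intersection of two distinct maximal cliques. Here the maximal cliques are $\{r_1,\dots,r_T,h\}$ and $\{w,h\}$, so $\beta=1$.

Let $H(m,k)$ be the complete graph on $2m+k$ vertices with $m$ disjoint edges removed. The table summarizes our results for a fixed alphabet and a fixed regular language. The last three rows assume $\beta\ge1$, and all subgraphs are induced.

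| Independence graph | Time, for every regular language | Conditionally impossible, for some regular language |
|---|---|---|
| $\beta=0$ | $\tilde O(n)$ | |
| Type I: no $H(2,\beta-1)$ | $\tilde O(n^{\beta})$ | $O(n^{\beta-\varepsilon})$, if $\beta\ge2$ |
| Type II: $H(2,\beta-1)$, but no $H(\beta+1,0)$ | $O(n^{\beta+1-\delta})$ | $O(n^{\beta-\varepsilon})$ |
| Type III: $H(\beta+1,0)$ | $\tilde O(n^{\beta+1})$ | $O(n^{\beta+1-\varepsilon})$ |

The algorithms are deterministic and need no hypothesis. The last column assumes the Formula Tuple Hypothesis of Section 3.2. We avoid the Strong Exponential Time Hypothesis used in [AM24a], because it was reported false in 2026 (see [MIT26, Rec26]).

Our type II algorithm uses fast matrix multiplication. This appears hard to avoid: we show that any exponent below $\beta+1$ on such an alphabet gives a clique detection algorithm that is polynomially faster than exhaustive search.

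Three ideas drive the algorithms. First, a stretch of a reordering that stays inside one clique can be skipped with a range query. Second, on type I alphabets, the expensive part of the remaining search consists of product regions that can be crossed by convolution. Third, on type II alphabets, almost all of the search repeats itself along long blocks of a single letter, so it can be batched into matrix products.

Section 2 fixes notation. Section 3 defines the types and proves the hardness results. Section 4 introduces junctions, the prefixes on which the algorithms are built, and Section 5 presents the algorithms. Sections 6 and 7 discuss related work and open questions. The appendices contain the proofs omitted from Sections 4 and 5.

## 2 Preliminaries

**Concurrent Alphabets.** A concurrent alphabet $(\Sigma,I)$ is a finite set with a symmetric, irreflexive *independence* relation. Two letters *conflict* if they are distinct and not independent. A *clique* is a set of letters with no conflicting pair. We write $u\equiv v$ if $u$ can be turned into $v$ by swapping adjacent independent letters.

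**Predictive Trace Monitoring.** Fix $(\Sigma,I)$ and a regular language $L$, given by an NFA $\mathcal A$ with state set $Q$. The input is an execution, which is an arbitrary word $\sigma\in\Sigma^n$. The question is whether some $\sigma'\equiv\sigma$ lies in $L$. We work on a RAM with $O(\log n)$-bit words. Constants, and the polylogarithmic factors hidden by $\tilde O$, may depend on $(\Sigma,I)$ and $\mathcal A$.

**Trace Partial Order.** The positions of $\sigma$ are its *events*. The *index* of an event is its rank among the events with the same label. The order $<$ is generated by putting $e<f$ when $e$ occurs before $f$ and their labels are not independent. Incomparable events are *concurrent*, and they have independent labels.

If $f$ covers $e$, their labels are equal or conflict. An event has at most $|\Sigma|$ upper covers and at most $|\Sigma|$ lower covers. We often use the *sandwich property*: if $e\le h\le f$ and $g$ is concurrent with both $e$ and $f$, then $g$ is concurrent with $h$.

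**Ideals and Paths.** An *ideal* $X$ is a downward closed set of events. It is determined by its vector $x\in\mathbb N^\Sigma$ of letter counts. Distances between ideals are $\ell_\infty$ distances between these vectors. An event is *enabled* in $X$ if it is minimal outside $X$. We say that $X$ *touches* its maximal events and its enabled events.

A *path* is a sequence of ideals in which each step adds one event. It spells the word formed by the labels of these events. The words equivalent to $\sigma$ are exactly those spelled by paths from the empty ideal to the full one.

Two linear passes, as for vector clocks, compute the number of $a$-events below and above each event, for each letter $a$. After that, we can in constant time test whether a vector is an ideal, find the events it touches, or recover an ideal from its enabled events. We can likewise find the interval of $a$-events concurrent with a given event.

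## 3 Overlap and Hardness

### 3.1 Overlap of a Concurrent Alphabet

An alphabet *contains* $H(m,k)$ if it has distinct letters $a_1,b_1,\dots,a_m,b_m,c_1,\dots,c_k$ such that each $a_i$ conflicts with $b_i$ and all other pairs are independent. Thus $H(2,0)$ is the four-cycle, $H(1,2)$ is the diamond, and $H(m,0)$ is the $m$-dimensional octahedron.

**Definition 1 (Overlap and Types).** The *overlap* $\beta$ is the largest $k$ such that the alphabet contains $H(1,k)$, or $0$ if there is no such $k$. An alphabet with $\beta\ge1$ has *type I* if it does not contain $H(2,\beta-1)$, *type III* if it contains $H(\beta+1,0)$, and *type II* otherwise.

This agrees with the description by maximal cliques. Two distinct maximal cliques contain a conflicting pair, and both its letters commute with the intersection. Conversely, the two largest cliques of $H(1,k)$ extend to distinct maximal cliques. Note that $\beta<\alpha$, and that $H(\beta+1,0)$ contains $H(2,\beta-1)$.

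**Example.** All three types occur in the read, write and lock alphabet of [AM24a]. Take $T\ge3$ threads, one memory location and $k$ locks. Two actions of different threads are independent unless they use the same lock, or both access memory and one of them writes. Then $\alpha=T$.

If $k=0$, then $\beta=0$. If $k\ge1$, a read and an acquire of one thread commute with the reads of all other threads, so $\beta=T-1$. A clique of size $T$ uses each thread once. Hence each conflicting pair of an $H(2,T-2)$ or $H(T,0)$ belongs to a single thread, and so includes a write or a lock operation.

- For $k=1$, no clique of size $T$ includes a write or two lock operations. The type is I.
- For $k\ge2$, two threads with a lock each, together with the other threads' reads, give $H(2,T-2)$. In an $H(T,0)$, at most $k$ pairs use locks and at most one pair uses none, and both limits can be attained together. The type is therefore II for $2\le k\le T-2$, and III for $k\ge T-1$.

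### 3.2 Hardness on a Given Alphabet

An instance of *$k$-Formula Tuple* consists of a Boolean formula $\Phi$ whose variables are split into $k$ blocks, and a list of $N$ assignments for each block. It asks whether $\Phi$ can be satisfied by choosing one assignment from each list. For $k=2$ this is the Formula-Pair problem of [AB18].

The *Formula Tuple Hypothesis* says that for no $k\ge2$ and $\varepsilon>0$ is there an $N^{k-\varepsilon}\mathrm{poly}(|\Phi|)$ time algorithm. Such an algorithm would solve $k$-Orthogonal Vectors in dimension $d$ in $N^{k-\varepsilon}\mathrm{poly}(d)$ time. It would also decide satisfiability of arbitrary formulas on $v$ variables in $2^{(1-\varepsilon/k)v}\mathrm{poly}(|\Phi|)$ time. We know of no extension of the recent 3-SAT results that achieves this. The two reductions below hold regardless of the hypothesis.

**Theorem 3.1.** *Let $k\ge2$, and suppose the alphabet contains $H(1,k)$ or $H(k,0)$. There is a regular language $L$ such that, for $0<\varepsilon\le1$, an $O(n^{k-\varepsilon})$ time algorithm for predictive trace monitoring against $L$ solves $k$-Formula Tuple in $N^{k-\varepsilon/2}\mathrm{poly}(|\Phi|)$ time.*

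**Theorem 3.2.** *Suppose the alphabet contains $H(2,k)$. There is a regular language $L$ such that an $O(n^x)$ time algorithm against $L$, with $x\ge1$, detects $(k+2)q$-cliques in $\nu$-vertex graphs in $O(\nu^{(q+3)x})$ time, for every fixed $q\ge1$.*

For $x<k+2$ and large $q$, the last bound is polynomially below $\nu^{(k+2)q}$.

Both theorems use one intermediate problem. Fix $m\ge1$, $k\ge0$, a finite set $\Gamma$, and a regular language $R$ over $\Gamma^m$. A *table* is an array of $N$ words over $\Gamma$, and it may carry a *tag* in $\{1,\dots,k\}$. A *selection instance* consists of $m$ sequences of tables. We must choose one entry from each table, using the same index in tables with the same tag. The chosen entries of each sequence are concatenated. The resulting $m$ words must have equal length and, read column by column, form a word of $R$.

**Lemma 3.3.** *If the alphabet contains $H(m,k)$, there is a regular language $L$ with the following property. For each fixed $r\ge1$, a selection instance with $D$ tables and entries of length at most $\lambda$, where $\lambda\ge1$, reduces to predictive trace monitoring against $L$. The execution length and the reduction time are $O(\lambda D^{r+1}N^{1+2/r})$.*

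*Proof.* We enforce the tags with Behrend's construction [Beh46], following its use in [ABHS19]. Let $b=\lceil N^{1/r}\rceil$. For an index $0\le i<N$ with base-$b$ digit vector $v$, put
$$\varphi(i)=\sum_{l<r}v_l(Db)^l+\|v\|_2^2\,(Db)^r .$$
The map $\varphi$ is injective, and its maximum $M$ is $O(D^rN^{1+2/r})$.

Suppose $\varphi(i_1)+\dots+\varphi(i_h)=h\varphi(i_0)$ with $h\le D$. No carries occur, so the digit vectors satisfy $\sum_j v^j=hv^0$ and $\sum_j\|v^j\|^2=h\|v^0\|^2$. Hence $\sum_j\|v^j-v^0\|^2=0$, and all the indices are equal.

**Reduction.** Write each sequence on a tape, with delimiters and an end marker. List the entries of each table in increasing order of $\varphi$.

Suppose tag $j$ occurs on $h_j+1$ tables, and put $h_j=0$ if it does not occur. In the first $h_j$ of these tables, insert symbols $+_j$ so that exactly $\varphi(i)$ of them precede entry $i$. In the last one, insert symbols $-_j$ so that exactly $h_j(M-\varphi(i))$ of them follow entry $i$.

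Encode the $i$th tape over $\{a_i,b_i\}$ with a fixed-length code. The execution $\sigma$ is the concatenation of the encoded tapes and the words $c_j^{h_jM}$.

The NFA for $L$ simulates $m$ one-way heads. To move head $i$ over a symbol, it reads that symbol's code over $\{a_i,b_i\}$. Each head nondeterministically chooses exactly one entry per table. The heads advance in turn to the next symbol of a chosen entry, and the resulting column is fed to an automaton for $R$.

In addition, the NFA reads one letter $c_j$ for each $+_j$ before the chosen entry of a table, and for each $-_j$ after it. It accepts if all heads reach their end markers in the same round and the automaton for $R$ accepts.

**Correctness.** A word over these letters is equivalent to $\sigma$ exactly when it has the same projection on each $\{a_i,b_i\}$ and the same number of each $c_j$. The first condition makes the heads read the given tapes. For the indices $i_1,\dots,i_{h_j},i_0$ chosen under tag $j$, the second condition says
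$$\varphi(i_1)+\dots+\varphi(i_{h_j})+h_j(M-\varphi(i_0))=h_jM .$$
This holds exactly when those indices agree.

**Time Complexity.** The entries occupy $O(\lambda DN)$ symbols. The inserted symbols and the letters $c_j$ occupy $O(DM)$. ∎

*Proof of Theorem 3.1.* By depth reduction and Barrington's theorem [Spi71, Bar89], $\Phi$ can be converted in polynomial time into a sequence of instructions. Each instruction selects an element of the group $S_5$ according to one variable. The product of the selected elements differs from the identity exactly when $\Phi$ is true. Let $\Gamma=S_5$, and let $R$ require the product of all symbols, taken column by column, to differ from the identity.

For $H(1,k)$, use one table per instruction, tagged with the block of its variable. Entry $i$ is the element selected by the $i$th assignment of that block.

For $H(k,0)$, let sequence $j$ be a single untagged table. Its $i$th entry has one symbol per instruction. If the instruction reads block $j$, this symbol is the element selected by the $i$th assignment. Otherwise it is the identity.

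In both cases, apply Lemma 3.3 with $r\ge4k/\varepsilon$. ∎

*Proof of Theorem 3.2.* Index the tables by the $N\le\nu^q$ cliques of size $q$. For such a clique $A$, let $\mathrm{in}(A)\in\{0,1\}^\nu$ be its characteristic vector. Let $\mathrm{out}(A)$ mark the vertices that are not adjacent to all of $A$. Then $A\cup A'$ is a $2q$-clique exactly when $\mathrm{in}(A)$ and $\mathrm{out}(A')$ are orthogonal. Let $R$ forbid the column $(1,1)$.

The first sequence has $k$ tables of in-vectors, tagged $1,\dots,k$, followed by an untagged table with entries $\mathrm{in}(A)^{k+1}$. The second has an untagged table with entries $\mathrm{out}(A)^{k+1}$, followed by $k$ tables of out-vectors, tagged $1,\dots,k$. This tests the two untagged choices against each other and against every tag.

For each pair $j<j'$, append an in-table tagged $j$ to the first sequence and an out-table tagged $j'$ to the second. Now all pairs among the $k+2$ chosen cliques are tested. Apply Lemma 3.3 with $D=O(1)$, $\lambda=O(\nu)$ and $r=q$. ∎

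## 4 Junctions and Bursts

The classical algorithm visits every ideal. We now identify a smaller family that records where a path passes from one clique to another.

**Definition 2 (Junctions).** An ideal $X$ is a *junction* if it has a maximal event $e$ and an enabled event $f$ whose labels conflict. We call $(e,f)$ a *witness*.

**Definition 3 (Bursts).** A *burst* is a maximal set of events with the same label $a$ such that no event whose label conflicts with $a$ occurs between two of them in $\sigma$. A burst is *open* in an ideal that contains some, but not all, of its events.

To avoid boundary cases, assume that $\sigma$ is nonempty and replace it by $\#\sigma\#$. Here $\#$ is a new letter that conflicts with all others, so neither the overlap nor the type changes. Let $X_\bot$ consist of the first event, and $X_\top$ of all events but the last. Both are junctions with no open burst.

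A *configuration* is a pair $(X,q)$ of an ideal and a state. It is *reachable* if some path from $X_\bot$ to $X$ spells a word that leads from an initial state to $q$. We must decide whether $(X_\top,q)$ is reachable for some final state $q$.

### 4.1 Properties of Junctions and Bursts

**Lemma 4.1.** *Let $U$ be a burst.*

1. *An event outside $U$ is below all of $U$, above all of $U$, or concurrent with all of $U$.*
2. *If $U'$ is a later burst with the same label, then $U<h<U'$ for some event $h$ with a conflicting label.*
3. *Suppose $U$ is open in $X$. Replacing $X\cap U$ by any initial segment of $U$ gives an ideal. Every maximal or enabled event outside $U$ is concurrent with $U$ and keeps its status under this replacement. Neither event of a witness of $X$ lies in $U$.*

**Lemma 4.2.** *If no interior ideal of a path is a junction, then the labels on the path form a clique.*

**Lemma 4.3.** *A junction has at most $\beta$ open bursts. Each event is touched by $O(n^\beta)$ junctions, and these can be listed in $\tilde O(n^\beta)$ time.*

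Thus there are only $O(n^{\beta+1})$ junctions, whatever the width. The proofs are in Appendix A.

## 5 Predictive Monitoring below the Width Bound

### 5.1 Overview of the Algorithms

Each of our three algorithms selects a small set of ideals and marks reachable configurations on that set. The first selects all junctions, and moves between them by *jumps* through cliques. The other two keep only a small fraction of the junctions, and replace the rest by convolutions or by matrix products.

Each algorithm starts by marking $(X_\bot,q)$ for every initial state $q$. It answers YES if it marks $(X_\top,q)$ for a final state $q$. Omitted proofs are in Appendix B.

### 5.2 Jumping through Cliques

Let $\Pi(p,q)\subseteq\mathbb N^\Sigma$ be the set of count vectors of words that lead from $p$ to $q$ and whose letters form a clique. There is a *jump* from $(X,p)$ to $(Y,q)$ if $y-x\in\Pi(p,q)$.

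**Lemma 5.1.** *Jumps preserve reachability. Moreover, a set of configurations can be maintained under insertions and under queries of the form "does some stored configuration jump to $(Y,q)$?", in $\tilde O(1)$ amortized time per operation.*

We store all marked configurations in this data structure.

**Theorem 5.2.** *On every alphabet, predictive trace monitoring against a fixed regular language can be solved in $\tilde O(n^{\beta+1})$ time.*

*Proof.* List the junctions by Lemma 4.3. Process them in the lexicographic order of their vectors, which extends inclusion. Mark $(Y,q)$ if some marked configuration jumps to it. Every mark is reachable by Lemma 5.1. Conversely, by Lemma 4.2, an accepting run is a sequence of jumps between consecutive junctions. ∎

### 5.3 Algorithm for Type I Alphabets

In this subsection $\beta\ge1$, and the alphabet does not contain $H(2,\beta-1)$. Call a junction *deep* if it has $\beta$ open bursts, and *shallow* otherwise.

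**Corridors.** Let $B=\{U_1,\dots,U_\beta\}$ be a set of pairwise concurrent bursts, listed in the order of their labels. Let $\mathrm{Low}_B$ be the set of events outside these bursts that lie below one of them. Let $P_B$ be the set of events concurrent with all of them.

An ideal *lies in* $B$ if it is the union of $\mathrm{Low}_B$, an ideal of $P_B$, and the first $z_i$ events of each $U_i$. Its *position* is the vector
$$z\in\mathrm{Box}_B=\prod_i\{0,\dots,|U_i|\}.$$
Its *depth* is $\min_i\min(z_i,|U_i|-z_i)$, the distance from $z$ to the nearest facet of the box.

**Lemma 5.3.** *Every such union is an ideal. These ideals form an interval under inclusion, which includes every ideal in which all bursts of $B$ are open. If $P_B$ is nonempty, it splits into nonempty blocks $K_0<K_1<\dots<K_r$. The labels of each block form a clique, and every label of a block conflicts with every label of the next block.*

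We call $B$ a *corridor* if $r\ge1$. For $1\le j\le r$, *gate $j$* consists of the ideals $G_j(z)$ with position $z$ whose part in $P_B$ is $K_0\cup\dots\cup K_{j-1}$. Put
$$\mathrm{area}(B)=\sum_i\prod_{l\ne i}|U_l|.$$

**Lemma 5.4.** *Every deep junction lies on a gate of the corridor formed by its open bursts. There are $O(n^\beta)$ shallow junctions, and*
$$\sum_{\text{corridors }B}|P_B|\cdot\mathrm{area}(B)=O(n^\beta).$$
*The shallow junctions and the corridors, with their blocks, can be listed in $\tilde O(n^\beta)$ time.*

We can therefore afford the walls of all corridors, though not their interiors. The next lemma shows that a path can be cut into pieces that start and end near walls.

For an interval $J=[j,j']$ of gates, with $l=j'-j\ge0$, let
$$\mu(J)=\sum_{j-l-1\,\le\, h\,\le\, j'+l}|K_h|,$$
where blocks that do not exist count as empty. Write $\mu(j)=\mu([j,j])=|K_{j-1}|+|K_j|$. An *anchor* is a shallow junction, or a deep junction $G_j(z)$ whose depth in its own corridor is at most $\mu(j)$.

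**Lemma 5.5.** *Let $X$ and $Y$ be consecutive anchors on a path, with some junction strictly between them. Then the subpath from $X$ to $Y$ lies in one corridor and meets a gate. If $j_0$ and $j_1$ are the first and last gates it meets, then in that corridor $X$ has depth at most $\mu(j_0)$ and $Y$ has depth at most $\mu(j_1)$.*

A run can still travel far from the walls between two nearby gates, by looping on the labels of $B$. We enlarge the automaton so that all these loops can be executed at one place of our choice. For a clique $C$, let $\Sigma_C$ consist of $C$ and the letters that are independent of all of $C$.

**Lemma 5.6.** *There are a constant $\gamma$ and an NFA $\mathcal A'$ that extends $\mathcal A$ and has the same initial and final states, such that:*

1. *Every word accepted by $\mathcal A'$ is equivalent to a word accepted by $\mathcal A$.*
2. *Suppose $C$ is a clique and $w\in\Sigma_C^*$ leads from $p$ to $q$ in $\mathcal A$. Then there are $u\in C^*$ and a word $v$, obtained from $w$ by deleting letters of $C$, such that $v$ has no factor in $C^\gamma$. For every factorization $v=v_1v_2$, the word $v_1uv_2$ is equivalent to $w$ and leads from $p$ to $q$ in $\mathcal A'$.*

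For the rest of this subsection, configurations and jumps refer to $\mathcal A'$.

**Transfers.** Fix a corridor. An interval of gates is *basic* if it is a singleton or has the form $[i2^l,(i+1)2^l]\subseteq[1,r]$. The $2\beta$ *slabs* of a basic interval $J$ are the sub-boxes of $\mathrm{Box}_B$ defined by one inequality
$$z_i\le(\gamma+1)\mu(J)\qquad\text{or}\qquad z_i\ge|U_i|-(\gamma+1)\mu(J).$$

For each basic interval $J$ that is not a singleton, we define sets $T_J(p,q)\subseteq\mathrm{Box}_B$ of displacements.

- If $J=[j,j+1]$, take those $\Delta$ with $\|\Delta\|_\infty\le\gamma|K_j|$ for which $(G_j(0),p)$ jumps to $(G_{j+1}(\Delta),q)$.
- If $J$ has halves $J_1$ and $J_2$, take $\mathrm{Box}_B\cap\bigcup_o\big(T_{J_1}(p,o)+T_{J_2}(o,q)\big)$, where $o$ ranges over the states.

For such a $J=[j,j']$, there is a *transfer* from $(G_j(z),p)$ to $(G_{j'}(z'),q)$ if $z$ and $z'$ lie in a common slab of $J$ and $z'-z\in T_J(p,q)$.

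> **Algorithm 1.**
> 1. Let $W$ consist of the shallow junctions and of the ideals $G_j(z)$ and $G_{j'}(z)$, for every corridor, every basic interval $J=[j,j']$ and every $z$ in a slab of $J$.
> 2. Compute all the sets $T_J(p,q)$.
> 3. Process $W$ in lexicographic order. Mark $(Y,q)$ if there is a jump or a transfer to it from a marked configuration.

**Theorem 5.7 (Correctness and Complexity).** *On a type I alphabet, Algorithm 1 solves predictive trace monitoring against a fixed regular language. It can be implemented in $\tilde O(n^\beta)$ time.*

### 5.4 Algorithm for Type II Alphabets

In this subsection we assume only that $\beta\ge1$ and that the alphabet does not contain $H(\beta+1,0)$.

We use the following theorem of Lotti and Romani [LR83]. For every $\varepsilon>0$ there is an integer $\kappa$ such that an $m\times m$ matrix can be multiplied by an $m\times m^\kappa$ matrix in $O(m^{\kappa+1+\varepsilon})$ operations.

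Let $d=|\Sigma|$ and $\varepsilon=1/(4d(d+2))$, and take the corresponding $\kappa$. For a power of two $t$, put
$$s=t^{d+2},\qquad \ell=s^d,\qquad S=\ell^{2\kappa+8}.$$
Choose the largest $t$ with $S^{\beta+1}\le n$. Then $\ell^{2\varepsilon}=\sqrt t$, and $t=\Theta(n^\eta)$ for some $\eta>0$ that depends only on the alphabet. We may assume that $n$ is large.

**Tiles.** Group the ideals into *cells* according to the vector $(\lfloor x_a/S\rfloor)_a$. A cell is *striped* if, for some letter $a$, a single $a$-burst is open at all $S$ values of $x_a$ in its range. The first such letter is the *direction* of the cell.

Divide a striped cell with direction $a$ into *tiles* according to $(\lfloor x_b/s\rfloor)_{b\ne a}$. In an unstriped cell, each ideal is a tile by itself, indexed by its vector. Order the tiles lexicographically, first by cell and then within the cell. Paths are monotone in this order, so a path never returns to a tile it has left.

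By Lemma 4.1(3), a striped tile consists of $S$ identical cross-sections, each with at most $\ell$ ideals. A *line* of the tile is a set of $S$ ideals that differ only in the coordinate of the direction.

Call a value of $x_a$ a *boundary value* if no $a$-burst is open at it. In an unstriped cell, every coordinate is within $S$ of a boundary value. Call a junction *cramped* if each of its coordinates is within $2S$ of a boundary value. The next lemma is the only place where the missing octahedron is used.

**Lemma 5.8.** *There are $O(S^\beta n^\beta)$ cramped junctions, and they can be listed in $\tilde O(S^\beta n^\beta)$ time.*

**Terminals.** A burst is *long* if it has at least $t$ events. A junction is *heavy* if the first event of a long burst is enabled in it, or the last event of a long burst is maximal in it. For $u\in\{s,S\}$, let $\mathrm{Near}(u)$ be the set of ideals within distance $t$ of a junction that touches an event whose index is within $t$ of a multiple of $u$.

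By Lemma 4.3, there are $O(n^{\beta+1}/t)$ heavy junctions, and $|\mathrm{Near}(u)|=O(t^{d+1}n^{\beta+1}/u)$. We select the following ideals, and call them all *terminals*.

- A *terminal line* is a line each of whose ideals is heavy or lies in $\mathrm{Near}(s)$. These lines contain $O(n^{\beta+1}/t)$ ideals in total.
- A *terminal point* is an ideal of $\mathrm{Near}(S)$ in the first or last cross-section of a striped tile, or an ideal of an unstriped cell within distance $t$ of a cramped junction. There are $O(t^{d+1}n^{\beta+1}/S+t^dS^\beta n^\beta)$ of them.

They can be listed within these bounds, up to logarithmic factors.

**Lemma 5.9.** *Every path from $X_\bot$ to $X_\top$ is a concatenation of pieces that start and end at terminals. Each piece either stays in one tile or has labels that form a clique.*

**Lemma 5.10.** *Consider a striped tile with $\tau$ terminal lines, and a set of source configurations on its terminals. The terminal configurations that can be reached from the sources inside the tile can be computed in $\tilde O(\tau S\sqrt t+\ell^6)$ time.*

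> **Algorithm 2.** For each tile that contains a terminal, in order:
> 1. Take as sources the terminal configurations of the tile to which a marked configuration jumps.
> 2. Mark the terminal configurations that can be reached from the sources inside the tile. Use Lemma 5.10 if the tile is striped.

**Theorem 5.11 (Correctness and Complexity).** *Suppose $\beta\ge1$ and the alphabet does not contain $H(\beta+1,0)$. Then Algorithm 2 solves predictive trace monitoring against a fixed regular language in $O(n^{\beta+1-\delta})$ time, where $\delta>0$ depends only on the alphabet.*

*Proof.* Every marked configuration is reachable. Conversely, cut an accepting run as in Lemma 5.9. The first cut point in a tile is either $X_\bot$ or is reached by a jump from a cut point in an earlier tile. By induction it becomes a source. Step 2 then marks all the cut points in that tile.

The terms $\tau S\sqrt t$ sum to $O(n^{\beta+1}/\sqrt t)$. The number of processed tiles is at most the number of terminal lines plus the number of terminal points. This is $O(t^{d+1}n^{\beta+1}/S+t^dS^\beta n^\beta)$. Since $\ell^6t^{d+2}\le S$ and $S^{\beta+1}\le n$, the terms $\ell^6$ sum to $O(n^{\beta+1}/t)$. Listing the terminals and answering the jump queries take $\tilde O(n^{\beta+1}/t)$ time. Hence any $\delta<\eta/2$ works. ∎

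Combining the three algorithms gives two characterizations.

**Corollary 5.12.** *Fix a concurrent alphabet of width $\alpha$.*

1. *If it contains neither the four-cycle nor the diamond, then every regular language can be predictively monitored in $\tilde O(n)$ time.*
2. *If $\alpha\ge2$ and it does not contain $H(\alpha,0)$, then there is $\delta>0$ such that every regular language can be predictively monitored in $O(n^{\alpha-\delta})$ time.*

*Under the Formula Tuple Hypothesis, the subgraph condition in each item is also necessary.*

*Proof.* In item 1, either $\beta=0$, or $\beta=1$ and the type is I. Apply Theorem 5.2 or Theorem 5.7. In item 2, apply Theorem 5.2 if $\beta+1<\alpha$, and Theorem 5.11 otherwise. Necessity follows from Theorem 3.1, with $k=2$ and $k=\alpha$ respectively. ∎

## 6 Related Work

Predictive trace monitoring is the membership problem for rational trace languages. Bertoni, Mauri and Sabadini [BMS89] solved it by dynamic programming over ideals. Avellone and Goldwurm [AG98] obtained time proportional to the number of ideals and space $O(n^{\alpha-1})$, and analysed the average case. On every alphabet the worst-case number of ideals is $\Theta(n^\alpha)$, so these methods do not lower the worst-case exponent. The case $\beta=0$ of our results is that of a disjoint union of cliques. It follows easily from Parikh's theorem, and we do not claim it as new.

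The closest work is that of Ang and Mathur [AM24a]. The $H(k,0)$ case of Theorem 3.1 adapts their reduction to two letters per thread and to general formulas. Their hard language is star-free, a property we do not claim for ours. Later work varies the notion of reordering [AM24b, FM26]. Farzan and Mathur [FM26] also show that one-pass monitoring under trace equivalence can require linear space. Our algorithms store the whole execution.

Independence graphs have been classified for other problems, such as rational subset membership and knapsack in graph groups [LS08, LZ18]. We know of no earlier classification by the time exponent of the present problem.

Several of our tools are borrowed. Average-free sets enforce consistency in the Subset Sum lower bound of [ABHS19]. Hardness from formulas and branching programs was developed in [AHVW16, AB18], and small cliques serve as table indices in [ABV15]. The cycle removal in Lemma 5.6 is the usual argument for Parikh's theorem. Crossing an interior by convolution while refining near its boundary resembles fast stencil computation [ACD+21]. Lemma 5.10 uses the recursive doubling of [KS73].

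## 7 Conclusions

The width of a concurrent alphabet can overstate the exponent of predictive trace monitoring by an arbitrary amount. The overlap gives an unconditional upper bound of $\beta+1$ on that exponent. Under the Formula Tuple Hypothesis, the exponent is exactly $\beta$ on type I alphabets and exactly $\beta+1$ on type III alphabets.

For type II we obtain only the range from $\beta$ (conditionally) to $\beta+1-\delta$. The smallest open case is the five-letter alphabet $H(2,1)$. We have not optimized $\delta$ or the dependence on the automaton, and we have not implemented the algorithms. Whether jumps help on executions of real programs remains to be tested.

## Appendix A: Proofs from Section 4

Reversing $\sigma$ and complementing ideals exchanges maximal and enabled events. It preserves junctions and open bursts. We call this symmetry *duality*.

**Proof of Lemma 4.1.** For item 1, suppose $g\notin U$ is below an event of $U$. On a chain of covers from $g$ to that event, let $h$ be the last event before the chain enters $U$. The label of $h$ equals or conflicts with that of $U$. So $h$ occurs before all of $U$ in $\sigma$, and $g\le h<U$. The case where $g$ is above an event of $U$ is dual.

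Item 2 follows from the maximality of bursts.

For item 3, item 1 shows that $X$ contains everything below $U$ and nothing above $U$. Hence every replacement gives an ideal. It also follows that the last event $u$ of $U\cap X$ is maximal and the next event $u'$ of $U$ is enabled. Any other maximal event is concurrent with $u$, and any other enabled event is concurrent with $u'$. Such events are concurrent with all of $U$, so their status does not depend on $X\cap U$.

Finally, let $(e,f)$ be a witness. If $e\in U$, then $u'$ and $f$ are enabled events with conflicting labels, which is impossible. The case $f\in U$ is dual. ∎

**Proof of Lemma 4.2.** Suppose the path adds two events with conflicting labels. Take a closest such pair, with $e$ added before $f$. Let $g$ be added between them. By minimality, the label of $g$ does not conflict with that of $f$. Nor does it equal that of $f$, since it would then conflict with that of $e$.

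So no such $g$ is a lower cover of $f$, and $f$ is already enabled just after $e$ is added. The ideal at that moment is an interior junction. ∎

**Proof of Lemma 4.3.** Let $X$ have witness $(e,f)$. By Lemma 4.1(3), the open bursts are concurrent with $e$, with $f$ and with one another. If there are $k$ of them, we obtain $H(1,k)$, so $k\le\beta$.

An enabled event above $e$ must cover $e$, because an intermediate event would lie in $X$. In particular, $f$ covers $e$. Let $E$ be the set of the remaining enabled events. They are concurrent with $e$, with $f$ and with one another, so $|E|\le\beta$.

An ideal is determined by its enabled events. So $X$ is determined by $e$, by $E$, and by a subset of the $O(1)$ upper covers of $e$. We call this the *description* of $X$.

Suppose a given event $g$ is enabled in $X$. If $g$ covers $e$, there are $O(1)$ choices for $e$ and $O(n^\beta)$ for $E$. If $g\in E$, there are $O(n)$ choices for $e$ and $O(n^{\beta-1})$ for $E$. Each candidate is checked in constant time, and duplicates are removed by sorting. The case where $g$ is maximal is dual. ∎

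## Appendix B: Proofs from Section 5

### B.1 Proofs from Section 5.2

**Proof of Lemma 5.1.** Consider a jump from $(X,p)$ to $(Y,q)$. Then $X\subseteq Y$, and the labels of $Y\setminus X$ form a clique. A chain of covers between two events of $Y\setminus X$ stays in $Y\setminus X$, so its label never changes. Hence events of $Y\setminus X$ with different labels are concurrent. Every word with count vector $y-x$ therefore spells a path from $X$ to $Y$, and jumps preserve reachability.

The set $\Pi(p,q)$ is the set of count vectors of a regular language. It is therefore definable in Presburger arithmetic [Par66, GS66]. By quantifier elimination, it is a finite union of sets
$$\{v\in\mathbb Z^\Sigma: Mv\ge b,\ v\equiv\rho \pmod\pi\},$$
where the integer matrix $M$, the vectors $b$ and $\rho$, and the modulus $\pi$ depend only on the automaton and the alphabet.

For each such set, store the points $Mx$ of the inserted configurations $(X,p)$, separately for each residue of $x$ modulo $\pi$. A query asks for a stored point of residue $y-\rho$ that is coordinatewise at most $My-b$. This is orthogonal range searching in constant dimension. It supports insertions and queries in polylogarithmic time [WL85]. ∎

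### B.2 Proofs from Section 5.3

**Proof of Lemma 5.3.** By Lemma 4.1(1), $\mathrm{Low}_B$ is an ideal. An event below an event of $U_i$ lies in $U_i\cup\mathrm{Low}_B$, and an event below an event of $P_B$ lies in $P_B\cup\mathrm{Low}_B$. So the stated unions are exactly the ideals between $\mathrm{Low}_B$ and $\mathrm{Low}_B\cup P_B\cup\bigcup_iU_i$. An ideal in which every $U_i$ is open contains $\mathrm{Low}_B$ and nothing above any $U_i$. It therefore lies in this interval.

Consider the letters that are independent of all labels of $B$. None of them commutes with two conflicting letters of the same set, since that would give $H(1,\beta+1)$. So "equal or independent" is an equivalence relation on them. List $P_B$ in the order of $\sigma$, and cut the list wherever the class changes. The resulting blocks have the stated properties. ∎

**Proof of Lemma 5.4.** Let a deep junction have the set $B$ of open bursts, and let $(e,f)$ be a witness. By Lemma 4.1(3), both $e$ and $f$ lie in $P_B$. Their labels conflict, so they lie in different blocks. As $e$ is maximal, no later block has begun. As $f$ is enabled, all blocks before its own are complete. So the junction lies on a gate.

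The counts rest on the following claim.

*Claim. Let $e$ and $f$ have conflicting labels. Let $g_1,\dots,g_{\beta-1}$ be concurrent with $e$, with $f$ and with one another. For each letter $a$, at most one $a$-burst is concurrent with all these events.*

Suppose there were two. Lemma 4.1(2) gives an event $h$ between them whose label conflicts with $a$. By the sandwich property, $h$ is also concurrent with all the given events. The labels of $e$ and $f$, the letter $a$ and the label of $h$, and the labels of the $g_i$ then form $H(2,\beta-1)$. This proves the claim. The burst, if it exists, is found by intersecting intervals of $a$-events.

Now consider the description of a shallow junction, as in the proof of Lemma 4.3. There are $O(n^\beta)$ descriptions with $|E|<\beta$. If $|E|=\beta$, some $g\in E$ is the first event of its burst, since otherwise $\beta$ bursts would be open. There are $O(n^\beta)$ choices for $e$, its upper cover $f$, and $E\setminus\{g\}$. By the claim, there are then $O(1)$ choices for $g$.

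The sum in the lemma counts tuples consisting of a corridor $B$, an index $i$, an event $e\in P_B$, and one event from each $U_l$ with $l\ne i$. Since $r\ge1$, some $f_0\in P_B$ has a label that conflicts with that of $e$. Let $f$ be the event with this label that is nearest to $e$ on the same side as $f_0$. Then $f\in P_B$ by the sandwich property.

Given $e$, there are $O(1)$ candidates for $f$. Given also the $\beta-1$ events from the other bursts, the claim leaves $O(1)$ candidates for $U_i$. So there are $O(n^\beta)$ tuples.

These enumerations also list the shallow junctions and the corridors. Each $P_B$ is a union of one interval of events per letter, so its blocks are found in $\tilde O(|P_B|)$ time. ∎

**Proof of Lemma 5.5.** We first prove two facts about consecutive junctions $V\subset V'$ on a path. By Lemma 4.2, the labels of $V'\setminus V$ form a clique.

*Fact 1. If $V=G_j(z)$ is deep, with corridor $B$, then $V'\setminus V\subseteq K_j\cup\bigcup_iU_i$. Dually, if $V'=G_j(z)$ is deep, with corridor $B$, then $V'\setminus V\subseteq K_{j-1}\cup\bigcup_iU_i$. In either case both ideals lie in $B$.*

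Take the first case, and suppose $V'\setminus V$ contains an event above $U_i$. Then it also contains the last event of $U_i$ and an upper cover of that event. By Lemma 4.1(2), these two events have different labels, which must therefore conflict. This is impossible. So $V'\setminus V\subseteq P_B\cup\bigcup_iU_i$. It cannot meet a block after $K_j$, because it would then contain all of $K_j$ and an event of $K_{j+1}$.

*Fact 2. If $V$ and $V'$ are deep, with different corridors $B$ and $B'$, then one of them is an anchor.*

Let $V$ lie on gate $j$ of $B$, and $V'$ on gate $j'$ of $B'$. Let $a$ be the number of events of $V'\setminus V$ in bursts of $B\setminus B'$. Let $b$ be the number in bursts of $B'\setminus B$.

The set $B\setminus B'$ is nonempty, and each of its bursts is open in $V$ and complete in $V'$. So $V$ has depth at most $a$. By Fact 1, the $b$ events lie in the block $K_j$ of $B$, so $\mu(j)\ge b$. Dually, in $B'$, the depth of $V'$ is at most $b$ and $\mu(j')\ge a$. Hence $V$ is an anchor if $a\le b$, and $V'$ is an anchor otherwise.

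We now prove the lemma. The junctions strictly between $X$ and $Y$ are deep and are not anchors. By Fact 2, they have a common corridor $B$. By Fact 1, both $X$ and $Y$ lie in $B$, and hence so does the whole subpath.

If some burst of $B$ is not open in $X$, then $X$ has depth $0$ in $B$. Otherwise $X$ is a deep anchor with corridor $B$. It then lies on gate $j_0$ and has depth at most $\mu(j_0)$. The same argument applies to $Y$. ∎

**Proof of Lemma 5.6.** For $p,q\in Q$, a clique $C$ and a set $Q'\subseteq Q$, consider the language of words $v_1uv_2$ such that:

- $v_1v_2\in\Sigma_C^*$ labels a run of $\mathcal A$ from $p$ to $q$ that visits exactly the states in $Q'$;
- $u$ is a concatenation of words in $C^*$, each of which labels a cycle at a state of $Q'$.

This language is obtained by inserting one regular language into another, so it is regular. For each of these finitely many languages, add to $\mathcal A$ an automaton for its nonempty words. The added automaton leads from $p$ to $q$ through fresh states. The result is $\mathcal A'$.

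In a word over $\Sigma_C$, the letters of $C$ can be moved freely. So each cycle of $u$ can be moved to a visit of its base state. This gives an equivalent word that leads from $p$ to $q$ in $\mathcal A$. Item 1 follows by cutting a run of $\mathcal A'$ at its visits to $Q$.

For item 2, let $Q'$ be the set of states visited by the run on $w$. Repeatedly delete a nonempty cycle labelled in $C^*$ whose deletion preserves this set. When no such cycle remains, let $v$ be the remaining word and $u$ the concatenation of the deleted words. Then every $v_1uv_2$ lies in the language above and is equivalent to $w$.

Put $\gamma=|Q|(|Q|+1)$, and mark one visit to each state of $Q'$ in the remaining run. A factor in $C^\gamma$ would contain $|Q|+1$ cycles on disjoint ranges of transitions. In one of them no transition ends at a marked visit, so that cycle could be deleted. Hence there is no such factor. ∎

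**Proof of Theorem 5.7.**

**Soundness.** Let $\Delta\in T_J(p,q)$ with $J=[j,j']$, and suppose $z$ and $z+\Delta$ lie in $\mathrm{Box}_B$. We claim that $\mathcal A'$ can move from $(G_j(z),p)$ to $(G_{j'}(z+\Delta),q)$. If $J$ has length one, this move is a jump. For longer $J$ the claim follows by induction, since displacements are nonnegative and so the intermediate position stays in the box. Thus every mark is reachable, and a YES answer is correct by Lemma 5.6(1).

**Completeness.** Take a path from $X_\bot$ to $X_\top$ with an accepting run of $\mathcal A$. Both ends are anchors, and all anchors belong to $W$. Let $(X,p)$ and $(Y,q)$ be the configurations at two consecutive anchors. It suffices to connect them by jumps and transfers within $W$.

If no junction lies strictly between them, one jump does so. Otherwise take the corridor $B$ and the gates $j_0\le j_1$ of Lemma 5.5. Let $z^X$ and $z^Y$ be the positions of $X$ and $Y$, and let $C$ be the set of labels of $B$. The subpath spells a word in $\Sigma_C^*$. Its events outside the bursts of $B$ lie in $K_{j_0-1}\cup\dots\cup K_{j_1}$, since it would otherwise meet a further gate. Apply Lemma 5.6(2) to obtain $v$ and $u$.

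For $j_0\le j\le j_1$, let $v^j$ be the shortest prefix of $v$ that, read from $X$, reaches gate $j$. Let $j^*$ be the element of $[j_0,j_1]$ divisible by the largest power of two. Insert $u$ just after $v^{j^*}$. The new word spells a path from $X$ to $Y$ and has a run of $\mathcal A'$ from $p$ to $q$.

Let $z_j$ be $z^X$ plus the counts of the letters of $C$ in $v^j$. Let $z'_j$ be $z_j$ plus the counts in $u$. The new path visits $G_j(z_j)$ for $j\le j^*$, and $G_j(z'_j)$ for $j\ge j^*$. Since $v$ has no factor in $C^\gamma$,
$$\|z_{j+1}-z_j\|_\infty\le\gamma|K_j|,\tag{1}$$
$$\|z_j-z^X\|_\infty\le\gamma\sum_{h=j_0-1}^{j-1}|K_h|,\qquad \|z^Y-z'_j\|_\infty\le\gamma\Big(1+\sum_{h=j}^{j_1}|K_h|\Big)\le\gamma\sum_{h=j-1}^{j_1}|K_h|.\tag{2}$$

Split $[j_0,j^*]$ into basic intervals by starting at $j_0$ and repeatedly adding the largest power of two that divides the current gate number. The lengths are strictly increasing powers of two. So each of these intervals $J=[j,j']$ satisfies $j-j_0\le j'-j$, and so does the singleton $[j_0,j_0]$.

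For each such $J$, the sum $\mu(J)$ therefore includes the blocks $K_{j_0-1},\dots,K_{j'}$. In particular, $\mu(j_0)\le\mu(J)$. By Lemma 5.5 and (2), both $z_j$ and $z_{j'}$ are within $(\gamma+1)\mu(J)$ of the facet nearest to $z^X$. They lie in a common slab of $J$.

Likewise, split $[j^*,j_1]$ by working downward from $j_1$. For each resulting $J=[j,j']$, and for $[j_1,j_1]$, the sum $\mu(J)$ includes $K_{j-1},\dots,K_{j_1}$. So $z'_j$ and $z'_{j'}$ lie in the slab of $J$ at the facet nearest to $z^Y$.

By (1) and induction on the length of $J$, the displacement across each non-singleton $J$ above lies in $T_J$, for the states of the run. The run therefore decomposes into the following moves, all with ends in $W$:

1. a jump from $X$ to $G_{j_0}(z_{j_0})$;
2. transfers to $G_{j^*}(z_{j^*})$;
3. a jump along $u$ to $G_{j^*}(z'_{j^*})$;
4. transfers to $G_{j_1}(z'_{j_1})$;
5. a jump to $Y$.

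The first and last moves are jumps because $C$, together with the labels of one block, is a clique.

**Time Complexity.** Each block contributes to $\mu(J)$ for $O(1)$ basic intervals of each length. Hence $\sum_J\mu(J)=O(|P_B|\log n)$. A slab of $J$ has $O(\mu(J)\,\mathrm{area}(B))$ points. By Lemma 5.4, the total size of all slabs is $\tilde O(n^\beta)$. This bounds $|W|$ and the cost of the jump queries.

The set $T_J$ lies in $\mathrm{Box}_B\cap[0,\gamma\mu(J)]^\beta$, which is contained in a slab of $J$. For intervals of length one, we test each candidate in constant time, using the description of $\Pi(p,q)$ from Lemma 5.1. For longer intervals we compute the sumsets by FFT. The total time is $\tilde O(n^\beta)$.

It remains to evaluate the transfers while marks are still being produced. We use online convolution [FS74, vdH02]. Given one 0/1 sequence of length $m$, and a second one that arrives term by term, it outputs term $i$ of their convolution as soon as input term $i$ has arrived. Its total time is $\tilde O(m)$.

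Fix $J=[j,j']$, states $p$ and $q$, and a slab with $m_i$ values in coordinate $i$. Encode positions, relative to the lowest corner of the slab, as integers in mixed radix $(2m_1,\dots,2m_\beta)$. Encode in the same way those $\Delta\in T_J(p,q)$ with $\Delta_i<m_i$ for all $i$. Adding two such codes causes no carries. The transfers in this slab are therefore given by one convolution, whose length is at most $2^\beta$ times the size of the slab.

The order of the codes is the lexicographic order of the positions. When $G_{j'}(z')$ is processed, every $G_j(z)$ in the slab with $z\le_{\rm lex}z'$ has already been processed. So the inputs needed for the output at $z'$ are available. All transfers together take $\tilde O(n^\beta)$ time. ∎

### B.3 Proofs from Section 5.4

**Proof of Lemma 5.8.** We first show that there are $O(n^\beta)$ sets of $\beta+1$ pairwise concurrent bursts.

Write $U^+$ for the next burst with the label of $U$. Call a concurrent pair $(U,V)$ *extendable* if $U^+$ and $V^+$ exist and each of $U,U^+$ is concurrent with each of $V,V^+$. By the sandwich property, the bursts of a given label that are concurrent with a given burst are consecutive. So a pair that is not extendable satisfies one of the following:

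- $V$ is the last burst of its label that is concurrent with $U$;
- $U$ is the last burst of its label that is concurrent with $V$;
- $V$ is the last burst of its label that is concurrent with $U^+$.

There are $O(n)$ such pairs, and they can be listed in linear time.

Suppose that all pairs among $U_0,\dots,U_\beta$ were extendable. By Lemma 4.1(2), choose events $h_i$ with $U_i<h_i<U_i^+$ whose labels conflict with those of $U_i$. For $l\ne i$, the sandwich property makes $h_i$ concurrent with $U_l$ and $U_l^+$, and hence with $h_l$. The labels would form $H(\beta+1,0)$. So every such set contains a pair that is not extendable, and there are $O(n\cdot n^{\beta-1})$ sets.

Now take the description of a cramped junction. There are $O(n^\beta)$ descriptions with $|E|<\beta$. If $|E|=\beta$, the bursts of $e$ and of the events in $E$ form a set of the kind just counted. By Lemma 4.1(3), $e$ is the last event of its burst. Each event of $E$ is within $2S+1$ positions of an end of its burst. Each set therefore gives $O(S^\beta)$ candidates, which we enumerate and check. ∎

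**Proof of Lemma 5.9.** The ideals $X_\bot$ and $X_\top$ have no open burst. So they are cramped junctions in unstriped cells, and hence terminals. A heavy junction in an unstriped cell is also cramped, and hence a terminal.

Now take a heavy junction in a striped tile. Its witness and the event that makes it heavy lie outside all open bursts. By Lemma 4.1(3), its whole line consists of heavy junctions. Thus every heavy junction is a terminal.

Next consider consecutive junctions $X\subset Y$ on the path that are not both heavy. Let a step between them add the event $g$, and let $V$ be either end of that step.

*Claim. There is a junction $\tilde V$ within distance $t$ of $V$ that agrees with $V$ on all long bursts. It touches an event that has the label of $g$ and whose index is within $t$ of the index of $g$.*

By duality, assume that $X$ is not heavy. The labels of $Y\setminus X$ form a clique. So, for each label, the events of $Y\setminus X$ with that label lie in one burst, by Lemma 4.1(2). The first of them is enabled in $X$. If this burst is long, it must be open in $X$, because $X$ is not heavy.

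Let $\tilde V$ be $X$ together with the events of $V\setminus X$ that lie in long bursts. By Lemma 4.1(3), it is a junction with the same witness as $X$. It differs from $V$ by fewer than $t$ events of each label. If $g$ lies in a long burst, then $\tilde V$ touches $g$. Otherwise the first event of the burst of $g$ outside $X$ is still enabled in $\tilde V$. This proves the claim.

Suppose now that the step changes tile. We show that $V$ is a terminal.

- Suppose $V$ lies in an unstriped cell. Then $\tilde V$ is cramped, so $V$ is a terminal point.
- Suppose $V$ lies in a striped tile with direction $a$, and $g$ has label $a$. Then the step crosses an end of the tile, and $S$ divides the index of $g$. So $V\in\mathrm{Near}(S)$ is a terminal point.
- Suppose $V$ lies in a striped tile with direction $a$, and $g$ has another label. Then $s$ divides the index of $g$, so $V\in\mathrm{Near}(s)$. The open $a$-burst is long, so $V$ and $\tilde V$ have the same $a$-coordinate. Shift this coordinate in both ideals to any value in the range of the tile. By Lemma 4.1(3), the shifted $\tilde V$ is still a junction and touches the same event. So the whole line of $V$ lies in $\mathrm{Near}(s)$.

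Take as pieces the segments between consecutive junctions that are both heavy, and the remaining steps that change tile. These pieces have clique labels and terminal ends. Each stretch left between them stays in one tile and also has terminal ends. ∎

**Proof of Lemma 5.10.** Cut the tile into $S/\ell$ chunks of $\ell$ consecutive cross-sections. In each chunk, keep the configurations on terminal lines and on the first and last cross-sections. Their number is $m=O((\tau+1)\ell)$. This is $O(\ell^2)$, because $\tau\le\ell$.

The chunks are translates of one another. So one Boolean $m\times m$ matrix $M$ describes reachability between kept configurations inside any chunk. A second matrix $Z$ describes the steps from one chunk into the next. A chunk has $O(\ell^2)$ configurations in all, so graph search computes both matrices in $O(\ell^4)$ time.

Let $u_i$ be the vector of sources in chunk $i$, and let $\rho_i$ be the vector of kept configurations reached there. With $\rho_0=0$ and $P=MZ$,
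$$\rho_i=Mu_i\vee P\rho_{i-1}=\bigvee_{h\le i}P^{\,i-h}Mu_h .$$
We compute the powers $P^{2^k}$ by repeated squaring, in $\tilde O(\ell^6)$ time. If $\tau=0$, only the first and last chunks contain terminals, and these powers suffice.

If $\tau\ge1$, start with $\rho_i=Mu_i$. For $k=0,1,\dots,\log_2(S/\ell)-1$, update
$$\rho_i\leftarrow\rho_i\vee P^{2^k}\rho_{i-2^k}$$
simultaneously for all $i>2^k$. After round $k$, the vector $\rho_i$ is the disjunction of the terms with $i-h<2^{k+1}$. So the final values are correct.

The initialization and each round multiply an $m\times m$ matrix by an $m\times(S/\ell)$ matrix. For large $n$ we have $S/\ell\ge m^\kappa$. Split the columns into groups of $m^\kappa$ and apply the theorem of Lotti and Romani. Each product then costs
$$O(m^{1+\varepsilon}S/\ell)=O(\tau S\ell^{2\varepsilon})=O(\tau S\sqrt t).$$
There are $O(\log n)$ products, which gives the stated bound. ∎
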